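# On the stability of persistent entropy for point clouds and the total length of Čech barcodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent entropy is stable when two barcodes are close in the 1-Wasserstein distance, relative to their total length. We determine in which dimensions a small relative perturbation of a point cloud guarantees this, whatever the number of points. In $\mathbb R^3$, we prove that the total length of the Čech barcode, in all degrees, is comparable to the length of the minimum spanning tree, and that relatively short bars carry a uniformly small part of it. It follows that the barcode and its normalized persistent entropy are Hölder stable, with absolute constants, under Chamfer and bi-Lipschitz perturbations. Both kinds of stability fail in $\mathbb R^4$, and the comparison with the spanning tree fails in $\mathbb R^5$.

## 1. Introduction

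Topological data analysis studies a point cloud by growing balls around its points and recording the homology of their union in a barcode [12]. Persistent entropy [7, 23] reduces the barcode to one number, the Shannon entropy of the bar lengths after division by their sum $L$. To use this number as a statistic, one needs to know that similar clouds give similar values.

Atienza, González-Díaz and Soriano-Trigueros [1] proved that persistent entropy changes little when the 1-Wasserstein distance $d_1$ between two barcodes is small compared with $L$. They passed from data to barcodes through the bottleneck distance. The resulting hypothesis is that the largest displacement of a point, multiplied by the number of bars, is small compared with $L$. A single outlier or a slight stretching of a large cloud can violate it. Moreover, $n$ points in $\mathbb R^3$ can have on the order of $n^2$ bars [14].

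Other stability results do not remove this difficulty. Uniform bounds for the $p$-Wasserstein distance hold when $p$ exceeds the ambient dimension [8], or the dimension of a sampled manifold under assumptions on the sample [2]. Entropy needs $p=1$. The general point cloud bounds of Skraba and Turner [26] include $p=1$, with constants depending on $n$. Schweinhart [24] compared sums of powers of bar lengths with the box dimension, and Guillaume [17] bounded the degree-one total length of planar sets above a fixed radius. The number of bars of a fixed relative length is linear in $n$ [13], but the constant in that bound grows quickly as the bars get shorter.

The objective of this paper is to control all the short bars together. Let $[u_i,v_i)$ be the finite Čech bars of a finite set $X\subset\mathbb R^3$, in all degrees, and let $T(X)$ be the length of its minimum spanning tree. Our main estimate (Theorem 3.9) is

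$$\sum_i\min\{v_i-u_i,\ \delta v_i\}\le C\,\delta^{\gamma}\,T(X)\qquad(0<\delta\le1),$$

with absolute constants $C,\gamma>0$. For $\delta=1$, it says that the loops and cavities of a spatial point cloud never have more total persistence than a constant times that of its connected components.

We deduce that a perturbation of relative size $\varepsilon$ satisfies

$$d_1(X,Y)\le C\varepsilon^{\alpha}L_{\max},\qquad |E(X)-E(Y)|\le C\varepsilon^{\alpha}\log n$$

for an absolute $\alpha>0$ (Theorem 4.4). Here $E$ is persistent entropy and $L_{\max}$ is the larger of the two total lengths. The perturbation may move, add or delete points, or distort all distances by a factor $1+\varepsilon$. No sampling or separation assumption is made. This kind of stability holds in $\mathbb R^d$ if and only if $d\le3$ (Theorem 5.3).

The paper is organized as follows. Section 2 collects definitions and known results. Section 3 proves the main estimate, and Section 4 derives stability from it. Section 5 contains the counterexamples in higher dimensions. The last section discusses what remains open.

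## 2. Background

A *point cloud* is a finite set $X\subset\mathbb R^d$ with at least two points. We write $X^t$ for the union of the closed balls of radius $t$ centered at its points. We write $H$ for reduced homology over a fixed field, summed over all degrees.

**Definition 2.1 (Čech barcode).** The barcode of $X$ is the barcode $\{[u_i,v_i)\}$ of the persistence module $(H(X^t))_{t\ge0}$. We put

$$\ell_i=v_i-u_i,\qquad L(X)=\sum_i\ell_i,\qquad \Phi_X(\delta)=\sum_i\min\{\ell_i,\delta v_i\}.$$

By the nerve theorem, this is also the barcode of the Čech and alpha filtrations. It does not change if $\mathbb R^d$ is embedded in a larger Euclidean space. All bars are finite, and $\Phi_X(1)=L(X)$. The bars of degree zero have total length $T(X)/2$. In $\mathbb R^3$ there are at most $|X|^4$ bars, since each is ended by its own simplex of dimension at most three.

**Definition 2.2 (persistent entropy).** $E(X)=-\sum_i\frac{\ell_i}{L(X)}\log\frac{\ell_i}{L(X)}$, with logarithms in base 2.

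**Definition 2.3 (Wasserstein distance).** The distance $d_1$ between two barcodes is the least cost of a partial matching of bars of equal degree. Matching $[u,v)$ with $[u',v')$ costs $\max\{|u-u'|,|v-v'|\}$, and an unmatched bar costs half its length. We write $d_1(X,Y)$ for the distance between the barcodes of $X$ and $Y$, and $L_{\max}=\max\{L(X),L(Y)\}$.

The notations $A\lesssim B$ and $A=O(B)$ mean $A\le CB$ for an absolute constant $C$. A set is *$\rho$-separated* if its points are at mutual distance at least $\rho$.

We use bottleneck stability in the following form [6]. If two proper continuous functions on $\mathbb R^d$, bounded below, differ by at most $\epsilon$, then their sublevel set barcodes are at bottleneck distance at most $\epsilon$. We also need four other results.

**Theorem 2.4 ([1, Theorem 3.12] with $p=1$; see also [9]).** Let $N$ be the number of bars of $X$ and $Y$ together, and let $t=4d_1(X,Y)/L_{\max}$. If $t\le1/2$, then $|E(X)-E(Y)|\le t(\log N-\log t)$.

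**Theorem 2.5 (induced matchings [4]).** Let $M$ be a quotient (respectively, a submodule) of a pointwise finite-dimensional persistence module $V$. There is an injection from the bars of $M$ to those of $V$ that sends each bar to one containing it and having the same left (respectively, right) endpoint.

**Theorem 2.6 (traveling salesman theorem [18, 21]).** Let $X\subset\mathbb R^3$ be finite. For a dyadic cube $P$ of side $r_P$, let $\beta(P)r_P$ be the radius of the thinnest cylinder containing $X\cap P$. Then $\sum_P\beta(P)^2r_P\lesssim T(X)$.

**Theorem 2.7 (light spanners [5, 10]).** Every finite $X\subset\mathbb R^3$ is the vertex set of a graph with straight edges, of total length $O(T(X))$, in which any $a,b\in X$ are joined by a path of length at most $1.04\,|a-b|$.

## 3. The length carried by short bars

We first bound the number of bars by the volume of a set of almost critical points. A direct estimate of this volume allows $\delta^{-1}$ bars of length $\delta$ in a unit cube. This exponent also appears in Fu's theorem on critical values of distance functions [16], and it just fails to bound the total length. We then gain a power of $\delta$ wherever the cloud has small length, and sum over positions and scales.

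Until Theorem 3.9, $X\subset\mathbb R^3$ is in general position.

### 3.1. A differentiable model of the distance function

Let $f(x)=\operatorname{dist}(x,X)^2$ and

$$\varphi(z)=\max_{x\in\mathbb R^3}\big(f(x)-2|x-z|^2\big).$$

This is, up to normalization, the function that defines Edelsbrunner's skin surfaces [11]. We include proofs of the properties we need.

**Lemma 3.1.** The maximum is attained at a unique point $x=x(z)$. It is characterized by the condition that $p=p(z):=2z-x$ lies in the convex hull of the points of $X$ nearest to $x$. Moreover,

$$\varphi(z)=f(x)-\tfrac12|x-p|^2,\qquad\nabla\varphi(z)=2(x-p),$$

and $\nabla\varphi$ is 4-Lipschitz. The finite sublevel set bars of $\varphi$ are the intervals $[u_i^2,v_i^2)$.

*Proof.* The function $F_z(x)=f(x)-2|x-z|^2$ is the minimum over $a\in X$ of strongly concave quadratics with gradients $2(2z-x-a)$. This gives uniqueness, the characterization and the formula for $\varphi$. The envelope theorem gives $\nabla\varphi=4(x-z)=2(x-p)$.

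If $a,a'$ are nearest to $x,x'$ respectively, then $\langle x-x',a-a'\rangle\ge0$. Hence $\langle x-x',p-p'\rangle\ge0$, and

$$|(x-p)-(x'-p')|\le|(x+p)-(x'+p')|=2|z-z'|.$$

So $\nabla\varphi$ is 4-Lipschitz and $x(z)$ is continuous.

Let $z'$ lie on the segment from $z$ to $x(z)$. Then $\varphi(z')\ge F_{z'}(x(z))\ge\varphi(z)$. By concavity, $f(z')\ge F_z(z')\ge F_z(z)=f(z)$. Also $f(x(z))\ge\varphi(z)\ge f(z)$. Thus the straight homotopy from $z$ to $x(z)$ preserves both $\{f>t\}$ and $\{\varphi>t\}$, and carries the second set into the first. The inclusion $\{f>t\}\subset\{\varphi>t\}$ is therefore a homotopy equivalence. By Alexander duality, the inclusions of compact semialgebraic sets $\{\varphi\le t^2\}\subset X^t$ induce isomorphisms in homology. ∎

For a Delaunay simplex $\sigma$, let $\sigma^*$ be its dual Voronoi face. Their affine hulls are orthogonal, have complementary dimensions, and meet at the circumcenter $c_\sigma$. By Lemma 3.1, the *mixed cells*

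$$M_\sigma=\{(x+p)/2:\ x\in\sigma^*,\ p\in\sigma\}$$

cover $\mathbb R^3$ and have disjoint interiors. Volume on $M_\sigma$ is $1/8$ of the product measure on $\sigma^*\times\sigma$.

**Definition 3.2 (almost critical set).** Put $R(z)=\operatorname{dist}(x(z),X)$. For $r>0$ and $0<\eta\le1/10$, let

$$\Omega(r,\eta)=\{z:\ r/2\le R(z)\le3r,\ \ |x(z)-p(z)|\le\eta r\}.$$

**Lemma 3.3.** Let $0<\delta\le1$ and $\eta=\sqrt\delta/10$. The number of bars with $r\le v_i<2r$ and $\ell_i>\delta v_i$ is $O\big((\eta r)^{-3}\operatorname{vol}\Omega(r,\eta)\big)$.

*Proof.* Rescale so that $r=1$, and put $\Omega=\Omega(1,\eta)$. The corresponding bars of $\varphi$ end in $[1,4)$ and are longer than $\delta$.

Let $h=\eta/10$. Convolve $\varphi$ with an even smooth probability density supported in the ball of radius $h$. The result $\varphi_h$ satisfies

$$|\varphi_h-\varphi|\le2h^2,\qquad|\nabla\varphi_h-\nabla\varphi|\le4h,\qquad\|D^2\varphi_h\|\le4.$$

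For $\theta$ in the unit polydisc of $\mathbb C^3$, define

$$g_\theta(z)=\varphi_h(z)+h^2\sum_{j=1}^3\operatorname{Im}\big(\theta_je^{\mathrm iz_j/h}\big).$$

Then $|g_\theta-\varphi|\le5h^2$ and $|\nabla g_\theta-\nabla\varphi|\le6h$. For each $z$, the map $\theta\mapsto\nabla g_\theta(z)$ is a submersion. So $g_\theta$ is a Morse function for almost every $\theta$.

Fix such a $\theta$. By bottleneck stability, the bars being counted give distinct critical points of $g_\theta$ with values within $5h^2$ of $[1,4]$. At these points $|x-p|\le3h$, and $R^2=\varphi+\frac12|x-p|^2$ lies in $[0.9,4.1]$. They therefore belong to $\Omega$.

A point $z$ is critical for $g_\theta$ exactly when $\theta=\Theta(z,\zeta)$ for some $\zeta\in[-1,1]^3$, where

$$\Theta_j(z,\zeta)=e^{-\mathrm iz_j/h}\big(-\partial_j\varphi_h(z)/h+\mathrm i\zeta_j\big).$$

On $\Omega\times[-1,1]^3$ we have $|\nabla\varphi_h|\le24h$. Hence the $z$-derivatives of $\Theta$ are $O(1/h)$, its $\zeta$-derivatives are $O(1)$, and its Jacobian is $O(h^{-3})$. By the area formula, the mean over $\theta$ of the number of critical points in $\Omega$ is $O(h^{-3}\operatorname{vol}\Omega)$. ∎

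### 3.2. Preliminary lemmas

Write $\Omega=\Omega(1,\eta)$, and let $z\in\Omega\cap M_\sigma$. By orthogonality, $x$, $p$ and $z$ are within $\eta$ of $c_\sigma$. The vertices $a_j$ of $\sigma$ are at distance $R$ from $x$, so their distance from $c_\sigma$ is between $0.4$ and $3$. Writing $p=\sum t_ja_j$ as a convex combination, we obtain

$$(\operatorname{diam}\sigma)^2\ge\sum_{j,k}t_jt_k|a_j-a_k|^2=2\big(R^2-|x-p|^2\big)\ge R^2\ge\tfrac14.\tag{1}$$

Fix a longest edge of each simplex. Call the simplex *$\omega$-thin* if every vertex is within $\omega$ of an endpoint of that edge.

**Lemma 3.4.**

(a) If $B$ is a ball of radius $\rho$ with $\eta\le\rho\lesssim1$, then $\operatorname{vol}(\Omega\cap B)\lesssim\eta\rho^2$.

(b) In a unit cube, the part of $\Omega$ lying in mixed cells of simplices that are not $\omega$-thin has volume $O(\eta^2/\omega)$.

*Proof.* Let $\sigma_\eta$ and $\sigma^*_\eta$ be the intersections of $\sigma$ and $\sigma^*$ with $B(c_\sigma,\eta)$. Then $\Omega\cap M_\sigma\subset(\sigma_\eta+\sigma^*_\eta)/2$.

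(a) We may assume $\rho\le1$. Suppose that $M_\sigma$ meets $\Omega\cap B$, and let $a$ be a vertex of $\sigma$. Consider the sets

$$(1-t)\sigma_\eta+ta,\qquad t=0,\ 6\eta,\ 12\eta,\dots,\quad t\le\rho/2.$$

They are disjoint subsets of $\sigma$ within $\eta+3\rho/2$ of $c_\sigma$. There are at least $\rho/(12\eta)$ of them, and each has at least $1/8$ of the measure of $\sigma_\eta$. Consequently

$$\operatorname{vol}(\Omega\cap M_\sigma)\lesssim(\eta/\rho)\operatorname{vol}(M_\sigma\cap4B).$$

Summing over $\sigma$ proves (a).

(b) By (1), such a simplex has a triangular face whose sides are at least $1/2$, $1/4$ and $\omega$. Its circumradius is at most 3, so its area is at least $\omega/96$. Every section of $\sigma_\eta$ parallel to this face has area at most $\pi\eta^2$. Whether $\sigma$ is a triangle or a tetrahedron, $\sigma_\eta$ therefore occupies a fraction $O(\eta^2/\omega)$ of it. The sets $(\sigma+\sigma^*_\eta)/2$ have disjoint interiors and lie at bounded distance from the cube. Their volumes sum to $O(1)$. ∎

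Thin simplices behave like edges whose diametral ball is empty, known as Gabriel edges. The next two lemmas show that a set of small length has few such edges. In both, we fix $0<s\le1/2$ and put

$$\lambda=s^5,\qquad\kappa=\lambda^3=s^{15},\qquad\rho=s^{43},\qquad\omega=\rho^2=s^{86}.$$

We let $V$ be an $\omega$-separated subset of a cube of side 9 such that

$$V\text{ can be covered by }O\big(1/(st)\big)\text{ balls of radius }t,\text{ for every }t\in[\omega,1].\tag{2}$$

In particular, $|V|\lesssim1/(s\omega)$. Two points $a,b\in V$ are *neighbors* if

$$\langle q-a,q-b\rangle\ge-64\omega\quad\text{for all }q\in V.\tag{3}$$

A triple $(b_1,b_2,b_3)$ is *spread* if $|b_1-b_2|\ge\lambda$ and $b_3$ is at distance at least $\lambda^2$ from the line $b_1b_2$.

**Lemma 3.5.**

(a) The neighbors of a point of $V$ that lie within $\lambda^2$ of a given line can be covered by $O(1)$ balls of radius $\lambda/2$.

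(b) A $\rho$-separated set of common neighbors of a spread triple has $O(s^{-31}\log(1/s))$ points.

*Proof.* (a) Let $b,b'$ be such neighbors of $a$. Let $t,t'$ be the coordinates of their projections on the line, with origin at the projection of $a$. Apply (3) to the pair $a,b'$ with $q=b$. Replacing $b,b'$ by their projections gives $t(t-t')\ge-C\lambda^2$. Thus $\lambda\le t\le t'$ implies $t'-t\le C\lambda$, and likewise on the negative side. All the coordinates lie in three intervals of length $O(\lambda)$.

(b) Let $a,a'$ be common neighbors with $|a-a'|\ge\rho$. Use (3), the identity

$$2\langle a'-a,a'-b_i\rangle=|a-a'|^2+|a'-b_i|^2-|a-b_i|^2,$$

and the same identity with $a,a'$ exchanged. This gives a version of Ferry's inequality [15]:

$$\big||a-b_i|^2-|a'-b_i|^2\big|\le|a-a'|^2+128\omega\lesssim|a-a'|^2.\tag{4}$$

Subtracting the expressions for different $i$ gives $|\langle a-a',b_i-b_1\rangle|\lesssim|a-a'|^2$ for $i=2,3$.

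Let $\bar a,\bar a'$ be the projections of $a,a'$ on the plane of the triple, and let $h,h'$ be their signed heights above it. The component of $\bar a-\bar a'$ along $b_2-b_1$ is $O(|a-a'|^2/\lambda)$. The other component is then $O(|a-a'|^2/\lambda^3)$. Together with (4), this yields

$$|\bar a-\bar a'|\lesssim|a-a'|^2/\kappa,\qquad|h^2-h'^2|\lesssim|a-a'|^2/\kappa.$$

Suppose also that $|a-a'|\le c\kappa$ for a small absolute constant $c$. The first inequality gives $|h-h'|\ge|a-a'|/2\ge\rho/2$. The second then gives $\kappa|h+h'|\lesssim|h-h'|$.

Now take the points of our set that lie in a ball of diameter $c\kappa$ and on one side of the plane, and order them by $|h|$. The second has $|h|\ge\rho/2$. Each later value exceeds the previous one by a factor of at least $1+c'\kappa$, and all values are bounded. So there are $O(\kappa^{-1}\log(1/\rho))$ such points. By (2), $O(1/(s\kappa))$ balls of this size cover $V$, and $s^{-1}\kappa^{-2}=s^{-31}$. ∎

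**Lemma 3.6.** The midpoints of all pairs of neighbors can be covered by balls of radii $\rho_j\in[\omega,1]$ with $\sum_j\rho_j^2\lesssim s$.

*Proof.* For $t\in\{\lambda,\rho\}$, call $a\in V$ *$t$-crowded* if $B(a,t)$ contains more than $s^{-3}t/\omega$ points of $V$. A disjoint family of such balls has $O(s^2/t)$ members, so $O(s^2/t)$ balls of radius $2t$ cover the $t$-crowded points. By (2), the midpoints of all pairs with a $t$-crowded endpoint are covered by $O(s/t^2)$ balls of radius $2t$. These balls contribute $O(s)$ to the sum.

Let $G$ be the graph of neighbors on the points that are crowded at neither scale. It suffices to show that $G$ has $O(s/\omega^2)$ edges, since we can then give each midpoint its own ball of radius $\omega$. We use the double counting of Kővári, Sós and Turán [19].

Put $\Delta=s^{-3}\lambda/\omega=s^2/\omega$. A ball of radius $\lambda$ centered at a vertex of $G$ contains at most $\Delta$ vertices. By Lemma 3.5(a), a vertex has at most $C_0\Delta$ neighbors in $G$ within $\lambda^2$ of any line, where $C_0\ge1$ is absolute.

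Vertices of degree less than $2C_0\Delta$ account for $O(|V|\Delta)=O(s/\omega^2)$ edges. Any other vertex $a$ is a common neighbor of at least $\deg(a)^3/4$ spread triples, as we see by choosing $b_1,b_2,b_3$ in turn.

On the other hand, fix a spread triple and a maximal $\rho$-separated set of its common neighbors in $G$. None of them is $\rho$-crowded. By Lemma 3.5(b), the triple has $O(s^{-34}\log(1/s)\,\rho/\omega)$ common neighbors in $G$. Therefore

$$\sum_{\deg a\ge2C_0\Delta}\deg a\ \lesssim\ \Delta^{-2}\,|V|^3\,s^{-34}\log(1/s)\,\frac\rho\omega\ \lesssim\ \frac{s^{-41}\rho\log(1/s)}{\omega^2}\ \lesssim\ \frac s{\omega^2}.\qquad∎$$

We now return to $X$. Fix $\eta$, and call a dyadic cube $Q$ *active* if it meets $\Omega(r_Q,\eta)$. Let $N_k(Q)$ be the number of dyadic cubes of side $2^{-k}r_Q$ that lie in the concentric cube $9Q$ and meet $X$. Put

$$\mu(Q)=\max\{2^{-k}N_k(Q):\ \eta\le2^{-k}\le1\}.$$

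This measures the length of $X$ near $Q$, in units of $r_Q$ and down to resolution $\eta r_Q$. If $Q$ is active, then $\mu(Q)\ge1$.

**Lemma 3.7.** For every active cube $Q$,

$$\operatorname{vol}\big(\Omega(r_Q,\eta)\cap Q\big)\lesssim\eta^{1+1/87}\,\mu(Q)\,r_Q^3.$$

*Proof.* Assume $r_Q=1$, and put $s=\eta^{1/87}$ and $\omega=s^{86}=\eta/s$. If $s>1/2$ or $\mu(Q)>1/s$, the claim follows from Lemma 3.4(a). Otherwise, a maximal $\omega$-separated subset $V$ of $X\cap9Q$ satisfies (2).

By Lemma 3.4(b), the simplices that are not $\omega$-thin contribute $O(\eta s)$ to the volume.

Let $z\in\Omega\cap Q\cap M_\sigma$, where $\sigma$ is $\omega$-thin. Let $ab$ be its longest edge and $m$ the midpoint of that edge. The point $p$ is within $\omega$ of the segment $ab$, so $x$ is within $2\omega$ of it. As $x$ is equidistant from $a$ and $b$, we get $|x-m|\le2\omega$. Hence $|z-m|\le3\omega$, and every $q\in X$ satisfies

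$$|q-m|\ge R-2\omega\ge|a-m|-2\omega.$$

Both $a$ and $b$ lie in $9Q$. Choose $a',b'\in V$ within $\omega$ of them, with midpoint $m'$. Then $|z-m'|\le4\omega$ and $|q-m'|\ge|a'-m'|-4\omega$. It follows that

$$\langle q-a',q-b'\rangle=|q-m'|^2-|a'-m'|^2\ge-8\omega|a'-m'|\ge-64\omega.$$

So $a'$ and $b'$ are neighbors. All these points $z$ are thus covered by the balls of Lemma 3.6, enlarged five times. By Lemma 3.4(a), they occupy a volume $O(\eta\sum\rho_j^2)=O(\eta s)$. ∎

The last lemma adds up the local lengths. It is important that no factor depending on the number of scales of $X$ appears.

**Lemma 3.8.** $\displaystyle\sum_{Q\text{ active}}r_Q\,\mu(Q)\lesssim\eta^{-1/1000}\,T(X)$.

*Proof.* We first show that

$$\sum_{Q\text{ active}}r_Q\lesssim T(X).\tag{5}$$

Take $z\in Q\cap\Omega(r_Q,\eta)$. By (1), the point $x=x(z)$ has two nearest points $a,b$ that subtend an angle $\vartheta\ge\pi/3$ at $x$. A segment of length at most $R/10$ with endpoints in $X$ stays at distance at least $R\sqrt{1-1/400}>0.998R$ from $x$. A path from $a$ to $b$ made of such segments therefore has length at least

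$$0.998R\vartheta\ge0.998\,\tfrac\pi3\,|a-b|>1.04\,|a-b|.$$

So the path given by Theorem 2.7 contains an edge longer than $R/10$. This edge has length between $r_Q/20$ and $7r_Q$, and lies within $11r_Q$ of $Q$. Each edge is obtained in this way from $O(1)$ dyadic cubes. This proves (5).

Next, fix a positive integer $m$. For a dyadic cube $P$, a cylinder of radius $2^{-m}r_P$ meets at most $C_12^m$ of the subcubes of side $2^{-m}r_P$, where $C_1\ge1$ is absolute. Call $P$ *thick* if $X$ meets more than $C_12^m$ of them. A thick cube has $\beta(P)>2^{-m}$, so Theorem 2.6 gives

$$\sum_{P\text{ thick}}r_P\lesssim4^mT(X).\tag{6}$$

Let $S_j(P)$ be the sum of the sides of the descendants of $P$ at depth $jm$ that meet $X$. Let $U_j(P)$ be the same sum restricted to thick descendants. Then $S_{j+1}\le C_1S_j+4^mU_j$. With $J=\lceil\log(1/\eta)/m\rceil$, induction gives

$$S_j(P)\le C_1^J\Big(r_P+4^m\sum_{i<J}U_i(P)\Big)\qquad(j\le J).$$

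At a depth between $(j-1)m$ and $jm$, the corresponding sum of sides is at most $2^mS_j(P)$.

Apply this to the $9^3$ cubes $P$ of side $r_Q$ that form $9Q$, and sum over active $Q$. Each thick cube is counted $O(J)$ times. By (5) and (6),

$$\sum_{Q\text{ active}}r_Q\,\mu(Q)\lesssim32^m\,C_1^J\,J\,T(X).$$

Choosing an absolute $m$ with $C_1\le2^{m/2000}$ completes the proof. ∎

### 3.3. The main estimate

**Theorem 3.9 (length of short bars).** Let $\gamma=1/200$. For every point cloud $X\subset\mathbb R^3$ and $0<\delta\le1$,

$$\Phi_X(\delta)\lesssim\delta^\gamma\,T(X).$$

In particular, $\frac12T(X)\le L(X)\le C\,T(X)$ for an absolute constant $C$.

*Proof.* For a fixed number of points, the number of bars is bounded. By bottleneck stability, both sides then depend continuously on $X$. So we may assume general position.

Let $\Psi(\delta)$ be the sum of the $v_i$ over the bars with $\ell_i>\delta v_i$, and put $\eta=\sqrt\delta/10$. Lemmas 3.3, 3.7 and 3.8 give

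$$\Psi(\delta)\lesssim\sum_{r\in2^{\mathbb Z}}\frac{r\operatorname{vol}\Omega(r,\eta)}{(\eta r)^3}\lesssim\eta^{-2+1/87}\sum_{Q\text{ active}}r_Q\,\mu(Q)\lesssim\eta^{-2+1/100}\,T(X).$$

Thus $\Psi(\delta)\lesssim\delta^{\gamma-1}T(X)$. Finally, $\Phi_X(\delta)=\int_0^\delta\Psi(t)\,dt$. ∎

**Corollary 3.10.** Let $\Gamma\subset\mathbb R^3$ be a rectifiable curve and $\Gamma_t$ its open $t$-neighborhood. Then

$$\int_0^\infty\dim H(\Gamma_t)\,dt\lesssim\operatorname{length}(\Gamma).$$

*Proof.* Take increasing finite sets $X_j\subset\Gamma$ with dense union. Then $T(X_j)\le\operatorname{length}(\Gamma)$. The space $H(\Gamma_t)$ is the direct limit of the homologies of the open $t$-neighborhoods of the $X_j$, so its dimension is at most the lower limit of their dimensions. Apply Fatou's lemma and Theorem 3.9. ∎

Schweinhart [24, §3.1] observed numerically that samples of two opposing circular arcs in $\mathbb R^3$ have about $n^{1.5}$ bars, but apparently bounded total length. Theorem 3.9 gives this boundedness for all samples of any finite union of rectifiable curves.

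## 4. Stability of persistent entropy in dimension three

Persistent entropy is scale-invariant, so we measure perturbations in a scale-invariant way.

**Definition 4.1 (relative perturbation).** Let $0<\varepsilon\le1$. Two point clouds $X,Y\subset\mathbb R^d$ are *$\varepsilon$-close* if at least one of the following holds.

(i) Their *Chamfer distance* satisfies
$$D(X,Y):=\sum_{x\in X}\operatorname{dist}(x,Y)+\sum_{y\in Y}\operatorname{dist}(y,X)\le\varepsilon L_{\max}.$$

(ii) There is a bijection $X\to Y$ such that both it and its inverse are $(1+\varepsilon)$-Lipschitz.

Condition (i) allows small errors in all points, large errors in a few, and different cardinalities. Condition (ii) allows deformations that move points much farther than the spacing of the sample.

### 4.1. Preliminary lemmas

In this section $0<\delta\le1$ and $\lambda=1+\delta$. For $A\subset B$, we write $\operatorname{rk}(A,B)$ for the rank of $H(A)\to H(B)$. Since $1-\lambda^{-2}\le2\delta$,

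$$\int_0^\infty\operatorname{rk}(X^t,X^{\lambda^2t})\,dt=\sum_i(\lambda^{-2}v_i-u_i)_+\ge L(X)-2\Phi_X(\delta).\tag{7}$$

The next lemma estimates $d_1$ through the image of a morphism, in the spirit of [4, 26].

**Lemma 4.2.** Let $F_t:H(X^t)\to H(Y^{\lambda t})$ be a degree-preserving morphism of persistence modules. Suppose that, for some $e(t)\ge0$ and all $t>0$,

$$\operatorname{rank}F_t\ge\max\big\{\operatorname{rk}(X^t,X^{\lambda^2t}),\ \operatorname{rk}(Y^{t/\lambda},Y^{\lambda t})\big\}-e(t).\tag{8}$$

Then $d_1(X,Y)\le2\Phi_X(\delta)+3\Phi_Y(\delta)+2\int_0^\infty e(t)\,dt$.

*Proof.* Let $M$ be the image of $F$, and let $I=\int\operatorname{rank}F_t\,dt$ be its total length. By Theorem 2.5, its barcode is at distance at most $L(X)-I$ from that of $X$. It is at distance at most $L(Y)/\lambda-I$ from that of $(H(Y^{\lambda t}))_t$.

The latter barcode is at distance at most $\Phi_Y(\delta)$ from that of $Y$. Indeed, we can either match $[u/\lambda,v/\lambda)$ with $[u,v)$, at cost at most $\delta v$, or leave both unmatched, at cost at most $v-u$. Hence

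$$d_1(X,Y)\le(L(X)-I)+(L(Y)-I)+\Phi_Y(\delta).$$

Integrate (8) and use (7) for $X$ and, after a change of variable, for $Y$. This gives $L(X)-I\le2\Phi_X(\delta)+\int e$ and $L(Y)-I\le2\Phi_Y(\delta)+\int e$. ∎

To handle added points we pass to separated subsets, as is done for sparse filtrations [13, 25].

**Lemma 4.3.** If $X\subset Y\subset\mathbb R^3$, then

$$d_1(X,Y)\lesssim\Phi_X(\delta)+\Phi_Y(\delta)+\delta^{-10}D(X,Y).$$

*Proof.* Let $F_t$ be induced by inclusion. Fix $t$ and put $h=\delta t/4$. Let $W_t$ be the set of points of $Y$ at distance more than $h$ from $X$. Choose maximal $h$-separated subsets $A\subset X$ and $A'\subset W_t$, and put $Z=A\cup A'$. Then $X\subset A^h$ and $Z\subset Y\subset Z^{2h}$.

At any radius $\varrho\le4t$, a vertex of the Čech complex of $Z$ lies on $O(\delta^{-3})$ edges. So at most $e(t):=C\delta^{-9}|W_t|$ simplices of dimension at most three have a vertex in $A'$. Unions of balls in $\mathbb R^3$ have no homology above degree two. By the exact sequence of the pair, the kernel and the cokernel of $H(A^\varrho)\to H(Z^\varrho)$ have dimension at most $e(t)$.

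Take $\varrho=\lambda^2t$. The inclusions $X^t\subset Y^{\lambda t}\subset Z^\varrho$ and $X^t\subset A^\varrho\subset X^\varrho$ give

$$\operatorname{rank}F_t\ge\operatorname{rk}(X^t,Z^\varrho)\ge\operatorname{rk}(X^t,A^\varrho)-e(t)\ge\operatorname{rk}(X^t,X^\varrho)-e(t).$$

The inclusions $Y^{t/\lambda}\subset Z^t\subset Y^{\lambda t}$ and $A^t\subset X^t$ give

$$\operatorname{rk}(Y^{t/\lambda},Y^{\lambda t})\le\operatorname{rk}(Z^t,Y^{\lambda t})\le\operatorname{rk}(A^t,Y^{\lambda t})+e(t)\le\operatorname{rank}F_t+e(t).$$

Thus (8) holds. Since $\int_0^\infty|W_t|\,dt=4D(X,Y)/\delta$, Lemma 4.2 gives the claim. ∎

### 4.2. Stability results

**Theorem 4.4 (stability of barcodes and persistent entropy).** Let $\alpha=1/2500$. If $X,Y\subset\mathbb R^3$ are $\varepsilon$-close and $n=\max\{|X|,|Y|\}$, then

$$\frac{d_1(X,Y)}{L_{\max}}\lesssim\varepsilon^\alpha\qquad\text{and}\qquad\frac{|E(X)-E(Y)|}{\log n}\lesssim\varepsilon^\alpha.$$

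*Proof.* In case (i), we have $T(X\cup Y)\le T(X)+D(X,Y)\le3L_{\max}$. Apply Lemma 4.3 to $X\subset X\cup Y$ and to $Y\subset X\cup Y$. By Theorem 3.9,

$$d_1(X,Y)\lesssim(\delta^\gamma+\delta^{-10}\varepsilon)L_{\max}.$$

The choice $\delta=\varepsilon^{1/(10+\gamma)}$ gives $d_1(X,Y)\lesssim\varepsilon^{1/2001}L_{\max}$.

In case (ii), take $\delta=\varepsilon$. By Kirszbraun's extension theorem, the bijection sends a subset of a ball of radius $t$ into a ball of radius $\lambda t$, and so does its inverse. They therefore induce simplicial maps between Čech complexes, and the compositions of these maps are inclusions. So (8) holds with $e=0$. Lemma 4.2 and Theorem 3.9 give $d_1(X,Y)\lesssim\varepsilon^\gamma L_{\max}$.

In both cases, $t=4d_1(X,Y)/L_{\max}\lesssim\varepsilon^{1/2001}$. If $t\le1/2$, Theorem 2.4 with $N\le2n^4$ gives $|E(X)-E(Y)|\lesssim t^{0.9}\log n$. If $t>1/2$, the same bound holds because both entropies lie in $[0,4\log n]$. Since $0.9/2001>\alpha$, the theorem follows. ∎

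**Remark 4.5.** Division by $\log n$ is the usual normalization for the stability of entropies [20], and it is needed even on the line. Take one gap of length 1 and $n-2$ equal gaps of total length 1. Stretching the long gap by $1+\varepsilon$ changes the entropy by an amount of order $\varepsilon\log n$.

**Remark 4.6.** Our matchings preserve degrees. So the entropy bound also holds for a single homological degree whose bars carry at least a fixed fraction of $L_{\max}$, with a constant depending on that fraction. Also, the $L^1$-distance between Betti curves is at most $2d_1$, so it is $O(\varepsilon^\alpha L_{\max})$ in every degree.

## 5. Point clouds in higher dimensions

### 5.1. Instability in dimension four

Let $A$ be the vertex set of a regular $m$-gon on the unit circle, and let

$$X_m=(A\times\{0\})\cup(\{0\}\times A)\subset\mathbb R^2\times\mathbb R^2.$$

Polygons in orthogonal planes were used by Edelsbrunner and Pach [14] to obtain large Betti numbers. We need the whole barcode.

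**Lemma 5.1.** Put $w=\sqrt2\pi^2/4$. Then

$$\lim_{m\to\infty}L(X_m)=2\pi+w+1+\sqrt2,\qquad\lim_{m\to\infty}\frac{E(X_m)}{\log m}=\frac{2\pi+2w}{2\pi+w+1+\sqrt2}>1.08.$$

*Proof.* A nonempty subset $\sigma$ of the unit sphere enters the Čech filtration at radius $t=\sqrt{1-h^2}$, where $h=\operatorname{dist}(0,\operatorname{conv}\sigma)$. Use the parameter $\tau=h^{-2}=1/(1-t^2)$, and set $\tau(\emptyset)=0$. For $\sigma_1,\sigma_2$ in orthogonal planes,

$$h(\sigma_1\cup\sigma_2)^2=\min_{0\le c\le1}\big(c^2h(\sigma_1)^2+(1-c)^2h(\sigma_2)^2\big).$$

Hence $\tau(\sigma_1\cup\sigma_2)=\tau(\sigma_1)+\tau(\sigma_2)$. For finite $\tau$, the filtered augmented chain complex of $X_m$ is therefore the tensor square of that of $A$, up to a shift of degree.

Put $\vartheta=\tan^2(\pi/m)$. The augmented complex of $A$ has the bar $[0,1)$ in degree $-1$, the bar $[1,1+\vartheta)$ with multiplicity $m-1$ in degree 0, and the bar $[1+\vartheta,\infty)$ in degree 1.

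We apply the Künneth formula for filtered complexes [22]. Two bars $[a,a+\ell)$ and $[a',a'+\ell')$ with $\ell\le\ell'$ produce the bar $[a+a',a+a'+\ell)$. If $\ell'<\infty$, they also produce $[a+a'+\ell',a+a'+\ell'+\ell)$. After discarding the bar of degree $-1$, we obtain the following list.

| Bars in the parameter $\tau$ | Number | Length of each in $t$ | Limit of total length |
|---|---|---|---|
| $[1,1+\vartheta)$ | $2(m-1)$ | $\sim\pi/m$ | $2\pi$ |
| $[2,2+\vartheta)$ and $[2+\vartheta,2+2\vartheta)$ | $m^2-1$ of each | $\sim\sqrt2\pi^2/(8m^2)$ | $w$ |
| $[1,2)$, $[1+\vartheta,2+\vartheta)$ twice, $[2+2\vartheta,\infty)$ | $4$ | of order 1 | $1+\sqrt2$ |

In the three rows, $-\log(\ell_i/L)$ equals $\log m$, $2\log m$ and $0$ respectively, up to $O(1)$. Both limits follow. ∎

Now let $k=j2^j$ and $m=j4^j$, so that $k$ divides $m$ and $k^2=jm$. In each copy of $A$, keep the vertices of a regular $k$-gon fixed. Move all other vertices radially to distance $1+\xi$ from the origin, where $\xi=50/k^2$. Call the resulting cloud $Y_m$.

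**Lemma 5.2.** As $j\to\infty$, the barcode of $Y_m$ has $O(k^2)$ bars.

*Proof.* A sufficiently small generic perturbation of $Y_m$ has at least as many bars as $Y_m$. Its number of bars is at most its number of critical Delaunay simplices [3]. These are the simplices $\sigma$ for which some $x\in\operatorname{conv}\sigma$ has all the vertices of $\sigma$ among its nearest points. This condition is closed, and there are finitely many subsets. For a small enough perturbation, each critical simplex therefore satisfies the same condition in $Y_m$ itself.

Suppose that $\sigma$ has vertices in both planes, and write $x=(x_1,x_2)$. Then $|x_1|+|x_2|\le1+\xi$. As $x$ is equally far from the two halves of $Y_m$,

$$(1-|x_1|)^2+|x_2|^2=(1-|x_2|)^2+|x_1|^2+o(1).$$

So $|x_1|=|x_2|+o(1)$, and both are at most $0.9$ for large $j$. In its plane, the squared distance from $x_i$ to a moved vertex is then at least $(1-|x_i|)^2+\xi/5$. Its squared distance to the closest fixed vertex is at most $(1-|x_i|)^2+\pi^2/k^2$, which is smaller. Hence $\sigma$ uses only fixed vertices.

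A critical simplex that uses only fixed vertices belongs to the Delaunay triangulation of those $2k$ perturbed points. By the upper bound theorem in $\mathbb R^4$, there are $O(k^2)$ such simplices.

Any remaining simplex of positive dimension lies in one plane, on a circle with no point of $Y_m$ inside. This circle is neither of the two concentric circles that carry the points, so it contains at most four of them. A planar Delaunay subdivision has $O(m)$ cells, so there are $O(m)$ such simplices. ∎

We say that persistent entropy is *uniformly stable in $\mathbb R^d$* if the supremum of $|E(X)-E(Y)|/\log n$, over all $\varepsilon$-close pairs in $\mathbb R^d$, tends to zero with $\varepsilon$.

**Theorem 5.3 (dimension threshold).** Persistent entropy is uniformly stable in $\mathbb R^d$ if and only if $d\le3$. For $d\ge4$, stability fails even for pairs that satisfy both conditions of Definition 4.1.

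*Proof.* Theorem 4.4 covers $d\le3$. For $d\ge4$, consider $X_m$ and $Y_m$. Each point moves by at most $\xi=50/(jm)$, and distinct points of $X_m$ are at least $4/m$ apart. So the natural bijection and its inverse are $(1+O(1/j))$-Lipschitz. Also $D(X_m,Y_m)\le4m\xi=O(1/j)$, while $L(X_m)$ has a positive limit. Both conditions hold with $\varepsilon\to0$.

By Lemma 5.2, $E(Y_m)\le\log(Cjm)=(1+o(1))\log m$. By Lemma 5.1, $E(X_m)-E(Y_m)\ge0.08\log(2m)$ for large $j$. ∎

By Theorem 2.4, $d_1(X_m,Y_m)/L_{\max}$ does not tend to zero either.

### 5.2. Total length in dimension five

**Proposition 5.4.** In $\mathbb R^5$, the ratio $L(X)/T(X)$ is unbounded.

*Proof.* Let $\eta$ be small. Let $\xi,\zeta$ range over the points of $\eta\mathbb Z^2$ of norm at most $\eta^{1/3}$. Let $X\subset\mathbb R^2\times\mathbb R^2\times\mathbb R$ consist of the points

$$a(\xi)=(\xi,\,0,\,-1+|\xi|^2/4),\qquad b(\zeta)=(0,\,\zeta,\,1-|\zeta|^2/4).$$

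Each family has on the order of $\eta^{-4/3}$ points, and $T(X)\lesssim\eta^{-1/3}$.

We have $|a(\xi)-b(\zeta)|^2=4+(|\xi|^2+|\zeta|^2)^2/16$, which is $\eta/2$-Lipschitz in each variable. Fix a point $a$ of the first family and a point $b$ of the second, with midpoint $m$, and put $\rho=|a-m|$. For any other point $q$ in the family of $a$,

$$|q-m|^2-\rho^2=\tfrac12\big(|q-a|^2+|q-b|^2-|a-b|^2\big)\ge\tfrac14|q-a|^2.$$

Suppose that a ball with center $x$ and squared radius less than $\rho^2+\eta^2/400$ contains $a$ and $b$. The parallelogram law gives $|x-m|<\eta/20$ and $|x-a|^2>\rho^2-\eta^2/400$. Since $|q-a|\ge\eta$,

$$|x-q|^2-|x-a|^2\ge\tfrac14|q-a|^2-\tfrac{\eta}{10}|q-a|\ge0.15\,\eta^2.$$

So the ball does not contain $q$. The same holds for the other points in the family of $b$.

Each edge $ab$ is thus a maximal simplex of the Čech complex during a subinterval of $[1,2]$ of length at least $c\eta^2$. At these radii both families span connected subcomplexes. The first Betti number is therefore at least the number of these maximal edges, minus one. Integrating gives $L(X)\ge c'\eta^{-8/3}\eta^2-1=c'\eta^{-2/3}-1$. ∎

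## 6. Conclusions and future work

For point clouds in dimension at most three, the minimum spanning tree controls the total length of the Čech barcode, and relatively short bars carry a uniformly small part of that length. Combined with the estimate of [1], this shows that small relative changes in the data produce small changes in normalized persistent entropy, for any number of points. From dimension four on, the implication is false without further assumptions on the data.

Three questions remain open.

1. Our exponents are far too small to give practical error bars, and we have not tried to optimize them. Improving $\gamma$ leads to a sharper count of the almost Gabriel pairs of Lemma 3.6.
2. We do not know whether $L(X)\lesssim T(X)$ holds in $\mathbb R^4$. It is the only dimension not covered by Theorem 3.9 or Proposition 5.4.
3. The proof relies on Voronoi geometry, and it does not treat Vietoris–Rips filtrations.
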